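\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Etest}{E_{\mathrm{test}}}
\newcommand{\Ebar}{\bar{E}_{\mathrm{test}}}
\newcommand{\ntrain}{n_{\mathrm{train}}}
\newcommand{\ntest}{n_{\mathrm{test}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{Test Error of Random Features Regression\\ as a Derivative of the Training Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the deterministic equivalent, due to Latourelle-Vigeant and
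Paquette, for the test error of random features ridge regression with fixed training and
test data. The test points are added to the training set with a weight $t$. The optimal
loss is then a quadratic form of a single sample covariance resolvent, and its derivative
at $t=0$ is the test error. The only probabilistic estimate we quote is Gaussian
concentration. The proof also yields the rate $n^{-1/2+\epsilon}$ conjectured by Louart,
Liao and Couillet.
\end{abstract}

\section{Introduction}

The random features model \cite{RR} is a two-layer neural network in which only the output
layer is trained. It is non-linear and can be overparametrized, yet its ridge estimator is
explicit. This has made it a standard place to study generalization with random matrix
theory.

Louart, Liao and Couillet \cite{LLC} considered the model with deterministic data and
proportionally large dimensions. They determined the training error and conjectured a
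formula for the test error. The latter is harder because it involves two resolvents with a
random matrix between them, and that matrix is correlated with both.

Latourelle-Vigeant and Paquette proved the formula for centered features
\cite[Theorem 2.3]{LP}. They embed the predictor in the inverse of a $4\times4$ block
linearization and develop an existence and stability theory for the associated Dyson
equation. They then prove an approximate Stein identity for the linearization, remove two
complex parameters, and subtract the equivalents of two squared inverses.

\subsection{Main Contributions}

We prove the same theorem without any of these steps. The starting point is that the test
error equals $F'(0)$, where
\begin{equation}\label{eq:F}
  F(t)=\min_w\ \|y-Aw\|^2+t\|\hat y-\hat Aw\|^2+\delta\|w\|^2
\end{equation}
and $A,\hat A$ are the training and test features. For $t\ge0$ this is an ordinary ridge
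problem whose design, $A$ stacked on $\sqrt t\,\hat A$, still has i.i.d.\ columns. The
correlation between $A$ and $\hat A$ is now just part of the covariance of a column. It
therefore suffices to approximate one real resolvent, which we do from scratch, and to
differentiate one scalar equation. No equivalent for a product of resolvents is needed.

The argument also gives a rate of convergence, which \cite{LP} does not, and it identifies
the coefficient $\beta$ in the formula with a derivative of the effective ridge. The two
general theorems on the Dyson equation in \cite{LP} are not used. Because they have other
applications, we give short proofs of them too, in an independent appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$,
$\|\cdot\|_*$ for the Frobenius and nuclear norms. A scalar added to a matrix stands for a
multiple of the identity. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on
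$\delta$ and on the bounds in the hypotheses, but not on $n$ or on $t\in[0,1]$. For
matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm. \emph{Eventually} means
almost surely for all large $n$.

\subsection{Organization}

Section~\ref{sec:main} states and discusses the theorem, and Section~\ref{sec:related}
reviews earlier work. The complete proof is in Sections~\ref{sec:resolvent}
and~\ref{sec:proof}, followed by closing remarks in Section~\ref{sec:conclusion}. The
appendices, which that proof does not use, treat the Dyson equation.

\section{Main Results}\label{sec:main}

\subsection{Empirical Test Error of Random Features Ridge Regression}

Let $X\in\R^{\ntrain\times n_0}$ and $y\in\R^{\ntrain}$ be deterministic training data,
and let $\hat X\in\R^{\ntest\times n_0}$ and $\hat y\in\R^{\ntest}$ be deterministic test
data. Let $Z\in\R^{n_0\times d}$ have independent standard normal entries. The functions
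$\sigma,\varphi:\R\to\R$ have Lipschitz constants $\lambda_\sigma,\lambda_\varphi$ and act
entrywise. For a fixed $\delta>0$, set
\[
  A=n^{-1/2}\sigma(X\varphi(Z)),\qquad \hat A=n^{-1/2}\sigma(\hat X\varphi(Z)),\qquad
  \Etest=\|\hat y-\hat AA^\top(AA^\top+\delta)^{-1}y\|^2 .
\]
With $a,\hat a$ the first columns of $A,\hat A$, define the kernel matrices
\[
  K=\E[aa^\top],\qquad K_\times=\E[\hat aa^\top],\qquad \hat K=\E[\hat a\hat a^\top].
\]

\begin{theorem}\label{thm:main}
Let $\E A=0$, $\E\hat A=0$ and $\ntrain,\ntest,n_0,d\asymp n$. Suppose that
$\lambda_\sigma$, $\lambda_\varphi$, $\|X\|$, $\|\hat X\|$, $\|y\|$, $\|\hat y\|$,
$\E\|A\|$ and $\E\|\hat A\|$ are $O(1)$. The equation
\begin{equation}\label{eq:alpha}
  \alpha=-\bigl(1+\tr K(\delta-d\alpha K)^{-1}\bigr)^{-1}
\end{equation}
has exactly one solution $\alpha\le0$. Put $M=(\delta-d\alpha K)^{-1}$ and
\begin{gather*}
  \beta=\frac{\alpha^2\tr\bigl(\hat K+d\alpha K_\times M(I+\delta M)K_\times^\top\bigr)}
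             {1-d\alpha^2\|K^{1/2}MK^{1/2}\|_F^2},\\
  \Ebar=\|\hat y+d\alpha K_\times My\|^2+d\beta\|K^{1/2}My\|^2 .
\end{gather*}
Then $\beta\ge0$, its denominator is bounded away from zero, and $\Etest-\Ebar\to0$ almost
surely. Moreover, $n^{1/2-\epsilon}(\Etest-\Ebar)\to0$ almost surely for every
$\epsilon>0$.
\end{theorem}

This is \cite[Theorem 2.3]{LP} together with the rate predicted in
\cite[Conjecture 1]{LLC}. To prove it, we show that $F(t)$ is close to the optimal loss
$\bar F(t)$ of a deterministic ridge problem with an effective ridge $\kappa_t\ge\delta$.
Both functions have bounded higher derivatives, so their slopes at zero are close as well.
These slopes are $\Etest$ and $\Ebar$.

\subsubsection{Implicit Regularization}

The two terms of $\Ebar$ come from the chain rule. Varying $t$ at a fixed ridge gives the
test error of kernel regression with ridge $\kappa_0=-\delta/\alpha$. The added test points
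also raise the effective ridge. This produces the second term, and
$\beta=\alpha^2\kappa_0'$.

\subsubsection{Boundedness Assumptions}

The bounds on $\E\|A\|$ and $\E\|\hat A\|$ are listed to match \cite{LP}, but they are
redundant. Both matrices are centered $O(n^{-1/2})$-Lipschitz functions of $Z$, so the
standard net estimate in Lemma~\ref{lem:net} bounds their expected norms.

\section{Related Work}\label{sec:related}

\subsection{Test Error of Random Features}

The closest work is \cite{LP}, which to our knowledge contains the only earlier proof of
the convergence in Theorem~\ref{thm:main} at this generality. The formula originates in
\cite{LLC}, and the case of random Fourier features was settled in \cite{LCM}. The
effective ridge of a random features predictor was studied in \cite{Jacot,Chouard}. For
random data, equivalents for the population risk appear in \cite{MM,SDCL,DLM,MDH}, among
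others. In particular, \cite{SDCL} handles products of two resolvents with correlated
factors by direct leave-one-out expansions.

\subsection{Sample Covariance Resolvents}

Lemma~\ref{lem:resolvent} below is known; see \cite[Theorem 1]{LLC} and
\cite{Chouard,SDCL}. We prove it so that no part of the work is left to a citation. The
Lipschitz bound for the resolvent and the use of the co-resolvent are as in \cite{Chouard},
and closing the equation with a trace identity is as in \cite{SDCL}. Since an operator norm
estimate is enough here, H\"older's inequality replaces the Hanson--Wright inequality used
in those papers.

\subsection{Differentiation Arguments}

Recovering an observable as a derivative is an old device. The training error is a
derivative in the ridge parameter, as noted in \cite{LLC}, and \cite{MM} differentiates a
log-determinant. Hu and Lu \cite{HL} and Montanari and Saeed \cite{MS} perturb the training
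objective to prove universality of the population risk. Perturbing a resolvent $G$ by a
deterministic matrix $C$ gives an equivalent for $GCG$; see for instance \cite{Louart}. In
our problem the inserted matrix would be $A\hat A^\top\hat AA^\top$, which is random and
depends on $G$. What we add is the observation that perturbing the objective by the
\emph{empirical} test loss stays within the class of sample covariance models.

\section{Deterministic Equivalent for a Single Resolvent}\label{sec:resolvent}

We use the Gaussian concentration inequality \cite[Theorem 5.6]{BLM}. If $f$ is a real
$\lambda$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{eq:conc}
  \mathbb P(|f-\E f|\ge x)\le2e^{-x^2/(2\lambda^2)}\quad(x>0),
  \qquad\text{and hence}\qquad \|f-\E f\|_{L^4}\le2\lambda .
\end{equation}

\begin{lemma}\label{lem:resolvent}
Let $B\in\R^{m\times d}$, with $m,d\asymp n$, have i.i.d.\ centered columns. Suppose that
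$B$ is an $O(n^{-1/2})$-Lipschitz function, in Frobenius norm, of a standard Gaussian
vector. Then $\Sigma=\E[BB^\top]$ has bounded norm, and there is a unique $\theta>0$ with
\[
  h(\theta):=\theta+d^{-1}\tr\theta\Sigma(\theta\Sigma+\delta)^{-1}=1 .
\]
For every bounded deterministic sequence $u\in\R^m$, eventually
\[
  \bigl|u^\top(BB^\top+\delta)^{-1}u-u^\top(\theta\Sigma+\delta)^{-1}u\bigr|
  \le n^{-1/2}\log n .
\]
\end{lemma}

\begin{proof}
The root $\theta$ exists and is unique because $h(0)=0$ and $h'\ge1$ on $[0,\infty)$.

\emph{Concentration.} Let $G=(BB^\top+\delta)^{-1}$, so that $\|G\|\le\delta^{-1}$ and
$\|GB\|\le\delta^{-1/2}$. The gradient of $B\mapsto u^\top Gu$ is $-2Guu^\top GB$, which
has bounded Frobenius norm. Thus $u^\top Gu$ is $O(n^{-1/2})$-Lipschitz in the Gaussian
vector. By \eqref{eq:conc} and the Borel--Cantelli lemma, it suffices to prove
\begin{equation}\label{eq:goal}
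  \E G=(\theta\Sigma+\delta)^{-1}+O(n^{-1/2}).
\end{equation}
Let $b$ be the first column of $B$. Since $I-B^\top GB=\delta(B^\top B+\delta)^{-1}$,
\[
  s:=1-b^\top Gb=\delta\,[(B^\top B+\delta)^{-1}]_{11}\in(0,1].
\]
This is a quadratic form of the kind just considered, with $B^\top$ in place of $B$. Write
$\bar s=\E s$. Applying \eqref{eq:conc} to $s$, and to the centered variable $v^\top b$ for
a deterministic $v$, gives
\begin{equation}\label{eq:moments}
  \|s-\bar s\|_{L^4}\lesssim n^{-1/2},\qquad \|v^\top b\|_{L^4}\lesssim n^{-1/2}\|v\| .
\end{equation}
In particular, $\Sigma=d\,\E[bb^\top]$ has bounded norm.

\emph{Removing one column.} The matrix $G_-=(BB^\top-bb^\top+\delta)^{-1}$ is independent
of $b$. Multiplying $G_--G=Gbb^\top G_-$ on the left by $b^\top$ gives
$b^\top G=s\,b^\top G_-$. Hence $G_--G=s\,G_-bb^\top G_-$, and
\[
  0\preceq\E G_--\E G\preceq d^{-1}\E[G_-\Sigma G_-]=O(n^{-1}).
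\]
Because the columns are i.i.d.,
\begin{equation}\label{eq:loo}
  I-\delta\,\E G=d\,\E[bb^\top G]
  =\bar s\,\Sigma\,\E G_-+d\,\E[(s-\bar s)\,bb^\top G_-].
\end{equation}
For unit vectors $v_1,v_2$, each of $s-\bar s$, $v_1^\top b$ and $b^\top G_-v_2$ is
$O(n^{-1/2})$ in $L^4$ by \eqref{eq:moments}; for the third, condition on $G_-$. By
H\"older's inequality, the last term of \eqref{eq:loo} is $O(dn^{-3/2})=O(n^{-1/2})$.
Therefore $(\bar s\Sigma+\delta)\E G=I+O(n^{-1/2})$, and so
\begin{equation}\label{eq:sbar}
  \E G=(\bar s\Sigma+\delta)^{-1}+O(n^{-1/2}).
\end{equation}

\emph{The scalar equation.} The trace of the first equality in \eqref{eq:loo} reads
$d^{-1}\tr(I-\delta\,\E G)=1-\bar s$. Substituting \eqref{eq:sbar} gives
$h(\bar s)=1+O(n^{-1/2})$. Since $h'\ge1$, we get $|\bar s-\theta|\lesssim n^{-1/2}$. As
$\|\Sigma\|\lesssim1$, \eqref{eq:sbar} now implies \eqref{eq:goal}.
\end{proof}

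\section{Proof of Asymptotic Equivalence for the Test Error}\label{sec:proof}

\subsection{The Weighted Training Loss}

Let $P$ and $\hat P$ have $\ntrain$ and $\ntest$ rows and equally many columns. For
$t\in[0,1]$ and $\kappa>0$, put
\[
  P_t=\begin{bmatrix}P\\ \sqrt t\,\hat P\end{bmatrix},\quad
  y_t=\begin{bmatrix}y\\ \sqrt t\,\hat y\end{bmatrix},\quad
  \cL_P(t,\kappa)=\min_w\ \|y-Pw\|^2+t\|\hat y-\hat Pw\|^2+\kappa\|w\|^2 .
\]
This is ridge regression of $y_t$ on $P_t$, so the minimizer and the minimum are
\begin{equation}\label{eq:ridge}
  w=(P^\top P+t\hat P^\top\hat P+\kappa)^{-1}(P^\top y+t\hat P^\top\hat y),\qquad
  \cL_P(t,\kappa)=\kappa\,y_t^\top(P_tP_t^\top+\kappa)^{-1}y_t .
\end{equation}
The minimizer is smooth in $(t,\kappa)$, including at $t=0$. The gradient of the objective
in $w$ vanishes there, so
\begin{equation}\label{eq:envelope}
  \partial_t\cL_P=\|\hat y-\hat Pw\|^2,\qquad \partial_\kappa\cL_P=\|w\|^2 .
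\end{equation}

We use this for two pairs $(P,\hat P)$. The first is $(A,\hat A)$. It gives the function
$F(t)=\cL_A(t,\delta)$ of \eqref{eq:F}, and $F'(0)=\Etest$ by \eqref{eq:envelope}. The
second, $(\Phi,\hat\Phi)$, consists of the upper and lower row blocks of
$(\E[A_1A_1^\top])^{1/2}$. It satisfies
\[
  \Phi\Phi^\top=dK,\qquad \hat\Phi\Phi^\top=dK_\times,\qquad
  \hat\Phi\hat\Phi^\top=d\hat K,\qquad \Phi_t\Phi_t^\top=\E[A_tA_t^\top].
\]

The columns of $A_t$ are i.i.d.\ and centered, and $Z\mapsto A_t$ is Lipschitz in Frobenius
norm with constant $n^{-1/2}\lambda_\sigma\lambda_\varphi(\|X\|+\|\hat X\|)$. Hence
Lemma~\ref{lem:resolvent} applies with $B=A_t$ and $u=y_t$. In particular,
$\|\Phi\|,\|\hat\Phi\|\lesssim1$. Let $\theta_t$ be the root it provides, and define
\[
  \kappa_t=\delta/\theta_t,\qquad \bar F(t)=\cL_\Phi(t,\kappa_t).
\]
Since $\delta(\theta_t\Sigma+\delta)^{-1}=\kappa_t(\Sigma+\kappa_t)^{-1}$, the lemma and
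\eqref{eq:ridge} show that for every deterministic sequence $t_n\in[0,1]$, eventually
\begin{equation}\label{eq:close}
  |F(t_n)-\bar F(t_n)|\le\delta\,n^{-1/2}\log n .
\end{equation}

\subsection{Differentiation in the Weight}

Set $S_t=\Phi_t^\top\Phi_t=\Phi^\top\Phi+t\hat\Phi^\top\hat\Phi$ and
$H_t=(S_t+\kappa_t)^{-1}$.

\begin{lemma}\label{lem:smooth}
The function $t\mapsto\kappa_t$ is smooth on $[0,1]$, and
\begin{equation}\label{eq:kappa}
  \kappa_t'=\frac{d^{-1}\tr\hat\Phi(\kappa_tH_t)^2\hat\Phi^\top}{D_t}\ge0,
  \qquad\text{where}\quad D_t:=1-d^{-1}\tr(S_tH_t)^2\gtrsim1 .
\end{equation}
For each $k$ there is a constant $C_k$ such that, eventually,
$|F^{(k)}|+|\bar F^{(k)}|\le C_k$ on $[0,1]$.
\end{lemma}

\begin{proof}
The matrices $S_t$ and $\Phi_t\Phi_t^\top$ have the same non-zero eigenvalues. Multiplying
$h(\theta_t)=1$ by $\kappa_t$ therefore shows that $\kappa_t$ is the unique positive
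solution of
\begin{equation}\label{eq:fixed}
  \kappa-d^{-1}\tr\kappa S_t(S_t+\kappa)^{-1}=\delta .
\end{equation}
Thus $\delta\le\kappa_t\le\delta+d^{-1}\tr S_t\lesssim1$. At $\kappa=\kappa_t$, the partial
derivatives of the left side of \eqref{eq:fixed} in $\kappa$ and in $t$ are $D_t$ and
$-d^{-1}\tr\hat\Phi(\kappa_tH_t)^2\hat\Phi^\top$. Since $0\preceq S_tH_t\preceq I$,
\[
  D_t\ge1-d^{-1}\tr S_tH_t=\delta/\kappa_t\gtrsim1 .
\]
The implicit function theorem gives smoothness and \eqref{eq:kappa}.

Next, $\|H_t\|\le\delta^{-1}$ and $H_t'=-H_t(\hat\Phi^\top\hat\Phi+\kappa_t')H_t$. Suppose
the derivatives of $\kappa_t$ and $H_t$ up to order $j$ are $O(1)$. Differentiating
\eqref{eq:kappa} $j$ times bounds $\kappa_t^{(j+1)}$, because $D_t\gtrsim1$ and
$d^{-1}|\tr(\cdot)|\lesssim\|\cdot\|$. The formula for $H_t'$ then bounds $H_t^{(j+1)}$. By
induction, derivatives of every fixed order are $O(1)$. The product rule passes this
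property to the minimizer $H_t(\Phi^\top y+t\hat\Phi^\top\hat y)$, and then to $\bar F$.

The same argument applies to $F$, with $(A,\hat A)$ and the constant ridge $\delta$. It
needs only $\|A\|,\|\hat A\|\lesssim1$. This holds eventually by \eqref{eq:conc} and the
Borel--Cantelli lemma, since these norms have bounded means and are
$O(n^{-1/2})$-Lipschitz in $Z$.
\end{proof}

\begin{lemma}\label{lem:slope}
The unique non-positive solution of \eqref{eq:alpha} is $\alpha=-\theta_0$. The denominator
of $\beta$ is $D_0$, and $\beta=\alpha^2\kappa_0'$. Finally, $\bar F'(0)=\Ebar$.
\end{lemma}

\begin{proof}
At $t=0$ we have $\Sigma=\diag(dK,0)$, so
$h(\theta)=\theta\,(1+\tr K(\delta+d\theta K)^{-1})$. Hence \eqref{eq:alpha} is the equation
$h(-\alpha)=1$, which proves the first claim. It follows that
$N:=(\Phi\Phi^\top+\kappa_0)^{-1}=-\alpha M$ and $\kappa_0N=\delta M$. We also have
$S_0H_0=I-\kappa_0H_0=\Phi^\top N\Phi$ and $\Phi\Phi^\top N=I-\delta M$. Therefore
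\[
  D_0=1-d\alpha^2\tr(KM)^2,\qquad
  (\kappa_0H_0)^2=(I-\Phi^\top N\Phi)^2=I+\alpha\,\Phi^\top M(I+\delta M)\Phi .
\]
Substituting in \eqref{eq:kappa} gives $\alpha^2\kappa_0'=\beta$. The minimizer at $t=0$ is
$w=\Phi^\top Ny=-\alpha\Phi^\top My$. By \eqref{eq:envelope} and the chain rule,
\[
  \bar F'(0)=\|\hat y-\hat\Phi w\|^2+\kappa_0'\|w\|^2
  =\|\hat y+d\alpha K_\times My\|^2+\kappa_0'\,d\alpha^2\|K^{1/2}My\|^2=\Ebar .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about $\alpha$ and $\beta$ follow from Lemmas~\ref{lem:smooth}
and~\ref{lem:slope}. Let $f=F-\bar F$, so that $f'(0)=\Etest-\Ebar$. Take $\eta=n^{-1/4}$.
By Taylor's theorem, \eqref{eq:close} and Lemma~\ref{lem:smooth}, eventually
\[
  |f'(0)|\le\frac{|f(\eta)|+|f(0)|}{\eta}+\eta\sup_{[0,1]}|f''|\lesssim n^{-1/4}\log n .
\]
This proves the convergence.

For the rate, use more nodes. Fix $k\ge1$. By Lagrange interpolation there are constants
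$c_0,\dots,c_k$ such that $p'(0)=\eta^{-1}\sum_jc_j\,p(j\eta)$ for every $\eta>0$ and every
polynomial $p$ of degree at most $k$. Apply this to the Taylor polynomial of $f$ at $0$,
with $\eta=n^{-1/(2k+2)}$. Eventually, with constants depending on $k$,
\[
  |f'(0)|\lesssim\eta^{-1}\max_{0\le j\le k}|f(j\eta)|+\eta^k\sup_{[0,1]}|f^{(k+1)}|
  \lesssim n^{-\frac12+\frac1{2k+2}}\log n .
\]
Choose $k$ with $1/(2k+2)<\epsilon$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

A formula for the optimal training loss that holds for arbitrary weighted data already
determines the test error. Gaussian weights entered the proof only through
\eqref{eq:conc}. The same argument therefore covers any pair $(A,\hat A)$ with i.i.d.\
centered columns and bounded expected norms whose $1$-Lipschitz functions are sub-Gaussian
at scale $n^{-1/2}$. Like \cite{LP}, we have assumed centered features, whereas the
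conjecture in \cite{LLC} is stated without centering. That case is not addressed here.

\appendix

\section{Preliminary Results}

The following standard facts are used in Appendix~\ref{app:dyson}.

\begin{lemma}\label{lem:net}
If a complex $p\times q$ matrix $Y$ is a $\lambda$-Lipschitz function, in operator norm, of
a standard Gaussian vector, then $\E\|Y-\E Y\|\lesssim\lambda\sqrt{p+q}$.
\end{lemma}

\begin{proof}
The two unit spheres have $\frac14$-nets with at most $9^{2p}$ and $9^{2q}$ points. Over
these nets, $\|Y-\E Y\|\le2\max_{u,v}\Re\,u^*(Y-\E Y)v$. Apply \eqref{eq:conc} and a union
bound, and integrate the tail.
\end{proof}

Write $\Im W=(W-W^*)/(2i)$. A matrix function on the upper half-plane $\bbH$ is
\emph{Herglotz} if it is holomorphic with positive semidefinite imaginary part.
\begin{itemize}
\item[(V)] Herglotz functions that converge on a non-empty open set converge locally
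uniformly on $\bbH$. This is Vitali's theorem, as a family of Herglotz functions bounded at
one point is locally bounded.
\item[(H)] A Herglotz function that is $O(1/z)$ at infinity equals
$\int\Omega(\mathrm d\lambda)/(\lambda-z)$ for a finite positive semidefinite measure
$\Omega$. This measure vanishes on every open interval to which the function extends
continuously with Hermitian values \cite[Section 5]{GT}.
\end{itemize}

\section{The Dyson Equation for Correlated Linearizations}\label{app:dyson}

Here we reprove Theorems 2.1 and 2.2 of \cite{LP}. The notation is independent of the main
text. Let
\[
  L=\begin{bmatrix}A&B^\top\\B&Q\end{bmatrix},\qquad V=L-\E L,\qquad \Lambda=\diag(I,0),
\]
where $L$ is a real symmetric random $\ell\times\ell$ matrix with square-integrable
entries, and $Q$ and $\bar Q=\E Q$ are invertible. Let $\cS$ be a linear map on
$\mathbb C^{\ell\times\ell}$ that preserves positive semidefiniteness, and hence commutes
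with $\Im$. Assume that its blocks satisfy $\cS_{jk}(W)=\E[V_{j1}W_{11}V_{1k}]$ for
$(j,k)\ne(1,1)$. Set
\[
  T_z(W)=\E L-\cS(W)-z\Lambda,\quad \cA=\{W:\Im W\succeq0,\ \Im W_{11}\succ0\},\quad
  M_\infty=\diag(0,\bar Q^{-1}).
\]

\subsection{Existence and Uniqueness}

We solve the equation near infinity and continue the solution by Vitali's theorem, a
familiar method for deterministic equivalents (compare \cite{HLN}). This avoids the
regularized equation and the tightness argument of \cite{LP}. The kernel argument in the
first step is taken from \cite{LP}.

\begin{theorem}\label{thm:dyson}
Exactly one holomorphic $M:\bbH\to\cA$ satisfies $T_z(M(z))M(z)=I$ on $\bbH$. It has the
form $M(z)=M_\infty+\int\Omega(\mathrm d\lambda)/(\lambda-z)$, where $\Omega$ is a compactly
supported positive semidefinite measure with
\[
  \Omega(\R)=\begin{bmatrix}I&-\E B^\top\bar Q^{-1}\\
  -\bar Q^{-1}\E B&\bar Q^{-1}\E[BB^\top]\bar Q^{-1}\end{bmatrix}.
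\]
\end{theorem}

\begin{proof}
\emph{Invariance.} Let $W\in\cA$, $z\in\bbH$ and $T=T_z(W)$. Then
$-\Im T=\cS(\Im W)+(\Im z)\Lambda$ is a sum of two positive semidefinite matrices. Suppose
that $v^*(\Im T)v=0$ and $(Tv)_2=0$. The first condition forces $v_1=0$, and then
$V_{12}v_2=0$ almost surely because $\Im W_{11}\succ0$. The second becomes $\bar Qv_2=0$, so
$v=0$. In particular $T$ is invertible, and
$\Im T^{-1}=-(T^{-1})^*(\Im T)T^{-1}\succeq0$. Taking $v=T^{-1}(x,0)$ with $x\ne0$ shows
that the upper-left block of $\Im T^{-1}$ is positive definite. Thus $T^{-1}\in\cA$.

\emph{Contraction near infinity.} With $\zeta=1/z$ and $J=\diag(\zeta I,I)$,
\[
  \cF_\zeta(W):=T_z(W)^{-1}=[J(\E L-\cS(W))-\Lambda]^{-1}J .
\]
The right side is holomorphic near $(\zeta,W)=(0,M_\infty)$, and
$\cF_0(W)=\diag(0,(\bar Q-\cS_{22}(W))^{-1})$. The map $\cF_0$ fixes $M_\infty$, depends
only on $W_{11}$, and has zero upper-left block. For the norm $\|W\|+C\|W_{11}\|$ with $C$
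large, its derivative at $M_\infty$ therefore has norm at most $\frac14$. By continuity
there are a closed ball $\mathcal U$ about $M_\infty$ and an $r>0$ such that, for
$|\zeta|<r$, the map $\cF_\zeta$ is a $\frac12$-contraction of $\mathcal U$ into itself and
$W_0:=M_\infty-\zeta\Lambda\in\mathcal U$. The iterates $W_{k+1}=\cF_\zeta(W_k)$ converge
uniformly on $|\zeta|<r$. Their limit $M$ is holomorphic in $\zeta$, is Hermitian for real
$\zeta$, and equals $M_\infty$ at $\zeta=0$.

\emph{Continuation.} By invariance, each $W_k$ is also a holomorphic function of
$z\in\bbH$ with values in $\cA$. By (V), $M$ extends to a Herglotz function on $\bbH$, and
$T_z(W_k)W_{k+1}=I$ passes to the limit. Fact (H), applied to $M-M_\infty$, gives the
representation with $\Omega$ supported in $[-1/r,1/r]$. Put $\Gamma=\Omega(\R)$ and insert
$M=M_\infty-\Gamma/z+O(z^{-2})$ in the equation. The constant terms of the first block row
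give $\Gamma_{11}=I$ and $\Gamma_{12}=-\E B^\top\bar Q^{-1}$. The $1/z$ terms of the
lower-right block give
\[
  \bar Q\,\Gamma_{22}=-(\E B)\Gamma_{12}+\E[V_{21}V_{12}]\bar Q^{-1}=\E[BB^\top]\bar Q^{-1}.
\]
As $\Gamma$ is Hermitian, this determines it. Also, $\Gamma_{11}=I$ implies
$\Im M_{11}\succ0$, so $M(z)\in\cA$.

\emph{Uniqueness.} Let $M$ be any solution and $T=T_z(M)$. Then
$\Im M\succeq(\Im z)M^*\Lambda M$, so $\|M_{11}\|\le1/\Im z$. As $\Im z\to\infty$, the
blocks $T_{12},T_{21},T_{22}$ thus tend to $\E B^\top,\E B,\bar Q$, while
$\|T_{11}^{-1}\|\le1/\Im z$. Block inversion gives $M=T^{-1}\to M_\infty$. For large
$\Im z$, then, $M(z)$ is the unique fixed point in $\mathcal U$, and the identity theorem
finishes the proof.
\end{proof}

\subsection{Anisotropic Global Law}

Fix $z\in\bbH$, and let $M=M(z)$ and $G_\tau=(L-z\Lambda-i\tau)^{-1}$. For $\tau>0$, the
equation $(T_z(W)-i\tau)W=I$ has a unique solution with $\Im W\succ0$
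\cite[Theorem 2.1]{HRS}, denoted $M^{(\tau)}$. Set
\[
  \cS^\circ(W)=\E[VWV],\qquad \Delta_\tau=\E[VG_\tau]+\E[\cS^\circ(G_\tau)G_\tau],
\]
where $\cS^\circ$ is regarded as a deterministic linear map. The reductions below follow
\cite{LP}. Its stability argument, based on the Carath\'eodory pseudometric, is replaced by
one Cauchy--Schwarz inequality. Using imaginary parts as weights for this purpose is in the
spirit of \cite{AEK}.

\begin{theorem}\label{thm:law}
Assume the following as $\ell\to\infty$.
\begin{itemize}
\item[(i)] $\|\cS\|$, $\|\E L\|$ and $\E\|G_0\|^2$ are bounded.
\item[(ii)] $\limsup_\ell\|M^{(\tau)}-M\|\to0$ along some sequence $\tau\downarrow0$.
\item[(iii)] $L$ is a function of a standard Gaussian vector. In this vector, $G_0$ is
$O(\ell^{-r})$-Lipschitz in Frobenius norm for some $r>0$, and $\cS(G_\tau)$ is
$o(\ell^{-1/2})$-Lipschitz in operator norm for each small $\tau>0$.
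\item[(iv)] $\|\cS^\circ-\cS\|\to0$, and $\|\Delta_\tau\|\to0$ for each small $\tau>0$.
\end{itemize}
Then $\tr U(G_0-M)\to0$ almost surely for every deterministic sequence $U$ with
$\|U\|_*\le1$.
\end{theorem}

\begin{proof}
Since $\|U\|_F\le1$, by (iii), \eqref{eq:conc} and the Borel--Cantelli lemma it suffices to
show $\|\E G_0-M\|\to0$. From $G_\tau-G_0=i\tau G_\tau G_0$ and $\|G_\tau\|\le1/\tau$ we get
$\|G_\tau\|\le2\|G_0\|$, and then $\|G_\tau-G_0\|\le2\tau\|G_0\|^2$. By (i) and (ii), it is
enough to fix a small $\tau>0$ and show that $X_1=\E G_\tau$ and $X_2=M^{(\tau)}$ satisfy
$\|X_1-X_2\|\to0$.

Both matrices have norm at most $1/\tau$, and $P_j:=\Im X_j\succ0$. With
$Y=\E L-z\Lambda-i\tau$, both satisfy $(Y-\cS^\circ(X_j))X_j=I+o(1)$. For $X_2$ this follows
from (iv). For $X_1$, taking expectations in $(Y+V)G_\tau=I$ gives
$YX_1-\E[\cS^\circ(G_\tau)G_\tau]=I-\Delta_\tau$, and $\E\|\cS^\circ(G_\tau-X_1)\|\to0$ by
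(iii), (iv) and Lemma~\ref{lem:net}. As $Y-\cS^\circ(X_j)$ is bounded, it follows that
\begin{equation}\label{eq:inverse}
  X_j^{-1}=Y-\cS^\circ(X_j)+o(1).
\end{equation}
Hence $R_j:=-\Im X_j^{-1}$ is bounded, and $R_j\succeq\cS^\circ(P_j)+\tau/2$ for large
$\ell$. So $\cS^\circ(P_j)\preceq(1-c)R_j$ for some $c>0$ independent of $\ell$.

Let $\rho$ be the least constant such that, for all vectors $u,v$,
\[
  |u^*(X_1-X_2)v|\le\rho\,(u^*P_1u)^{1/2}(v^*P_2v)^{1/2}.
\]
We have $X_1-X_2=X_1(X_2^{-1}-X_1^{-1})X_2$, $P_1=X_1R_1X_1^*$ and $P_2=X_2^*R_2X_2$.
Therefore $\rho$ is also the least constant such that
\[
  |u^*(X_2^{-1}-X_1^{-1})v|\le\rho\,(u^*R_1u)^{1/2}(v^*R_2v)^{1/2}.
\]
By \eqref{eq:inverse}, $X_2^{-1}-X_1^{-1}=\cS^\circ(X_1-X_2)+o(1)$. By the Cauchy--Schwarz
inequality,
\[
  |u^*\cS^\circ(X_1-X_2)v|=\bigl|\E[(Vu)^*(X_1-X_2)Vv]\bigr|
  \le\rho\,(u^*\cS^\circ(P_1)u)^{1/2}(v^*\cS^\circ(P_2)v)^{1/2}.
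\]
Since $R_j\succeq\tau/2$, we conclude that $\rho\le(1-c)\rho+o(1)$. Thus
$\|X_1-X_2\|\le\rho/\tau\to0$.
\end{proof}

\end{document}
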